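\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\FM}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\toprob}{\overset{p}{\to}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Self-Normalized Limits for Stochastic Gradient Descent:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
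\maketitle

\begin{abstract}
When stochastic gradients have infinite variance, the Polyak--Ruppert average of stochastic gradient descent (SGD) fluctuates on a scale that the user does not know. Blanchet, Glynn and Yang showed that the average and the empirical second moment of the gradients converge jointly, so that this scale cancels from a self-normalized statistic. We give a short, self-contained proof of their theorem, for the same learning rates and under weaker assumptions. The proof never solves the SGD recursion. Summation by parts shows that the observed gradients have a negligible sum, and the remaining errors, in both the average and the normalizer, are bounded by one scalar series. A single elementary inequality for the Euclidean norm supplies the moment estimates. Products of matrices, estimates of averaging weights and the theory of $p$-positive definite matrices are not needed. We also recover the validity of the subsampling confidence regions, without requiring the test function to be even or subadditive.
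\end{abstract}

\noindent\textbf{Keywords:} Polyak--Ruppert averaging; self-normalization; stable laws

\section{Introduction}
\label{sec: intro}
A statistical parameter is often defined as the minimizer
\[
    \theta^*=\argmin_{\theta\in\RB^d}\ell(\theta)
\]
of a loss whose gradient can only be observed with noise. Given i.i.d. samples $\xi_1,\xi_2,\ldots$ and a function $g$ with $\EB[g(\theta,\xi)]=\nabla\ell(\theta)$, stochastic gradient descent (SGD) \citep{robbins1951} computes
\begin{equation}
\label{eq: sgd}
    \theta_k=\theta_{k-1}-\eta_kg_k,\qquad g_k:=g(\theta_{k-1},\xi_k),\qquad \eta_k=ck^{-\rho},
\end{equation}
where $c>0$ and $\rho\in(0,1)$. Two summaries of the trajectory can be updated online:
\[
    \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k,\qquad \Sigma_n=\frac1n\sum_{k=1}^ng_kg_k^\top.
\]

If the gradients have finite variance, $\bar\theta_n$ is asymptotically normal \citep{polyak1992}. If their tails are regularly varying with index $\alpha\in(1,2)$, the limit is stable, and the rate involves $\alpha$ and a slowly varying function. \citet{bgy2026} showed how to do inference without knowing either. Their main result (Theorem~4 of their paper) is the joint limit
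\begin{equation}
\label{eq: joint}
    \left(\frac{n}{a_n}(\bar\theta_n-\theta^*),\ \frac{n}{a_n^2}\Sigma_n\right)\tod\left(-H^{-1}L_1,\ W\right),
\end{equation}
where $H=\nabla^2\ell(\theta^*)$, $a_n$ is the typical size of the largest of $n$ gradients, $L_1$ is an $\alpha$-stable vector and $W$ is a random matrix. The unknown $a_n$ drops out of $\sqrt n(\bar\theta_n-\theta^*)/\sqrt{\Tr(\Sigma_n)}$, and subsampling then provides critical values.

Most of the work in their proof of \eqref{eq: joint} comes from two sources:
\begin{enumerate}[(a)]
    \item The linearized recursion is solved explicitly. The noise then enters $\bar\theta_n$ through the matrix weights $\eta_j\sum_{k=j}^n\prod_{i=j+1}^k(I_d-\eta_iH)$, which must be shown to be bounded and to approach $H^{-1}$ on average at a polynomial rate.
    \item Six error terms, four in $\bar\theta_n$ and two in $\Sigma_n$, are estimated one by one. Four of the estimates rely on a moment bound of \citet{wang2021}, which rests on a condition stronger than strong convexity, called $p$-positive definiteness.
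\end{enumerate}
This paper proves \eqref{eq: joint} without these steps. Its contributions are as follows:
\begin{enumerate}[(a)]
    \item We compare $(\bar\theta_n,\Sigma_n)$ directly with the sample moments of the i.i.d. vectors $g(\theta^*,\xi_k)$ (Theorem~\ref{thm: reduction}). Only two rates are computed, one for $\sum_k g_k$ and one for a sum of moments of $\theta_k-\theta^*$. They correspond to the two ends of the admissible interval for $\rho$. The proof takes about a page, including the moment bound, and quotes no earlier result on SGD.
    \item We deduce the joint limit (Theorem~\ref{thm: joint}) and the validity of subsampling (Theorem~\ref{thm: sub}). These contain Theorems~2, 4 and 5 of \citet{bgy2026}. Several of their hypotheses, including $p$-positive definiteness, are not used.
\end{enumerate}

\subsection{Related literature}
Stable limits for stochastic approximation go back to \citet{krasulina1969} in one dimension. In higher dimensions, \citet{wang2021} treated the average for noise in a domain of normal attraction, and \citet{bmy2024} treated the final iterate. \citet{glowacki2026} obtained both limits with growing mini-batches, by approximating the error with weighted sums of independent vectors. They already impose regular variation at $\theta^*$ alone and a Lipschitz condition in mean, as we do. These limit theorems do not involve $\Sigma_n$. The only earlier proof of \eqref{eq: joint} that we know is that of \citet{bgy2026}, and we keep their splitting of $g_k$ into i.i.d., linear, Taylor and martingale parts.

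Our tools are not new. Summation by parts is a standard way to analyze averaging under finite variance; see \citet{moulines2011} and, recently, \citet{suvorikova2026a}. In a study of momentum, \citet[Proposition~F.3]{suvorikova2026b} also transfer a stable limit from the noise to an averaged output. The use of the $p$th power of the Euclidean norm as a Lyapunov function for heavy-tailed SGD is taken from \citet{fatkhullin2025}, who rely on an inequality of \citet{rodomanov2020}. Related moment bounds are given by \citet{chandak2026} for strongly monotone operators, and by \citet{li2026} for constant learning rates under our Assumption~\ref{asmp: drift}. What we add is the observation that these two devices, together with one scalar series, suffice for the whole joint limit over the full range of learning rates.

For i.i.d. data, the joint limit of a heavy-tailed sum and the sum of squares was found through characteristic functions by \citet{logan1973}; the matrix version is due to \citet{meerschaert1999}. Calibration by subsampling comes from \citet{politis1994} and, for heavy tails, from \citet{romano1999}. We include proofs of the versions that we need.

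\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix. Convergence in law and in probability are written $\tod$ and $\toprob$, and $O_p$, $o_p$ have their usual meanings. The relation $x\lesssim y$ means $x\le Cy$, where the constant $C$ does not depend on $k$ or $n$ and may change from line to line. Throughout,
\[
    e_k=\theta_k-\theta^*,\qquad X_k=g(\theta^*,\xi_k),\qquad Y_k=g_k-X_k,\qquad \FM_k=\sigma(\xi_1,\ldots,\xi_k).
\]

\section{Problem setup}
\label{sec: setup}
This section lists the assumptions and states the estimate that reduces SGD to an i.i.d. sample. All proofs are in the Supplementary Material, which follows the references.

\subsection{Background and assumptions}
Let $\ell$ be differentiable, with minimizer $\theta^*$ and Hessian $H$ at $\theta^*$. The function $g$ is jointly measurable and $\theta_0$ is deterministic. Because $\nabla\ell(\theta^*)=0$, the vectors $X_k$ are i.i.d. with mean zero.
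\begin{asmp}
\label{asmp: tail}
    The function $G(r)=\PB(\|X_1\|>r)$ is regularly varying with index $-\alpha$, where $\alpha\in(1,2)$. For some slowly varying $b_1$, the sequence $a_n=n^{1/\alpha}/b_1(n)$ satisfies $nG(a_n)\to1$, and
    \[
        \nu_n:=n\,\PB(X_1/a_n\in\cdot\,)\to\nu\quad\text{vaguely on }\RB^d\setminus\{0\},
    \]
    where $\nu$ is a nonzero Radon measure with $\nu(sE)=s^{-\alpha}\nu(E)$ for $s>0$ and Borel sets $E$.
\end{asmp}
\begin{asmp}
\label{asmp: drift}
    For some $\mu>0$ and all $\theta$, we have $(\theta-\theta^*)^\top\nabla\ell(\theta)\ge\mu\|\theta-\theta^*\|^2$.
\end{asmp}
\begin{asmp}
\label{asmp: lip}
    For each $p\in(1,\alpha)$ there is a constant $C_p$ such that, for all $\theta$,
    \[
        \EB\|g(\theta,\xi)-g(\theta^*,\xi)\|^p\le C_p\|\theta-\theta^*\|^p.
    \]
\end{asmp}
\begin{asmp}
\label{asmp: taylor}
    For some $q\in(1,\alpha)$, some $K>0$ and all $\theta$,
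    \[
        \|\nabla\ell(\theta)-H(\theta-\theta^*)\|\le K\|\theta-\theta^*\|^q.
    \]
\end{asmp}
Taking $\theta=\theta^*+su$ in Assumption~\ref{asmp: drift} and letting $s\downarrow0$ gives $u^\top Hu\ge\mu\|u\|^2$, so $H$ is invertible.

The hypotheses of \citet{bgy2026} imply ours. Their Assumption~1, read at the single point $\theta^*$, gives Assumption~\ref{asmp: tail} with the same $b_1$ and with $\nu=\nu(\theta^*,\cdot)$. Their loss is strongly convex, which gives Assumption~\ref{asmp: drift}. Their Assumption~3, a deterministic Lipschitz bound on $g(\cdot,\xi)$, gives Assumption~\ref{asmp: lip}. Their Assumption~4 is our Assumption~\ref{asmp: taylor}.

We do not use their Assumption~2, which requires in particular that $H$ be $p$-positive definite for every $p\in(1,\alpha)$, that is, $\sum_i(Hu)_i\operatorname{sgn}(u_i)|u_i|^{p-1}>0$ for $u\ne0$. This excludes some strongly convex quadratics. For $H=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$ and $u=(4,-1)^\top$, the sum equals $2\cdot4^{p-1}-3$, which is negative when $p$ is near $1$.

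\subsection{Reduction to independent gradients}
The following estimate contains everything we need to know about the algorithm. It is proved in Section~\ref{apd: reduction}. From Assumption~\ref{asmp: tail} it uses only that $\EB\|X_1\|^p<\infty$ for $p<\alpha$.
\begin{thm}
\label{thm: reduction}
    Let Assumptions~\ref{asmp: tail}--\ref{asmp: taylor} hold, let $\rho\in(0,1)$ and $p\in[q,\alpha)$, and put
    \[
        \gamma=\max\left\{\frac{\rho}{p},\ 1-\rho q\left(1-\frac1p\right)\right\}.
    \]
    Then
    \[
        \EB\Big\|nH(\bar\theta_n-\theta^*)+\sum_{k=1}^nX_k\Big\|\lesssim n^\gamma
        \qquad\text{and}\qquad
        \EB\Big(\sum_{k=1}^n\|Y_k\|^2\Big)^{1/2}\lesssim n^\gamma.
    \]
\end{thm}
The idea is to treat $\bar\theta_n$ as an approximate root of an estimating equation. Each $g_k$ equals $(\theta_{k-1}-\theta_k)/\eta_k$, so $\sum_kg_k$ nearly telescopes and is small. Each $g_k$ is also close to $X_k+He_{k-1}$. Hence $H\sum_ke_k$ must nearly cancel $\sum_kX_k$.

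As $p\uparrow\alpha$, the two entries of $\gamma$ tend to $\rho/\alpha$ and $1-\rho q(1-1/\alpha)$. The first is below $1/\alpha$ exactly when $\rho<1$, and the second exactly when $\rho>1/q$. This is the range of learning rates in \citet{bgy2026}.

\section{Self-normalized subsampling inference}
\label{sec: inference}
We now state the two consequences of Theorem~\ref{thm: reduction} on which the confidence regions rest. The statistic and the procedure are those of \citet{bgy2026}.

\subsection{Self-normalized statistic}
Let $(L_1,W)$ consist of a random vector and a random symmetric matrix such that, for $u\in\RB^d$ and symmetric $A$,
\begin{equation}
\label{eq: cf}
    \EB\, e^{iu^\top L_1+i\Tr(AW)}=\exp\int f_{u,A}\,d\nu,
    \qquad f_{u,A}(x):=e^{iu^\top x+ix^\top Ax}-1-iu^\top x.
\end{equation}
Lemma~\ref{lem: gclt} shows that this law exists. Setting $A=0$ identifies $L_1$ as the value at time one of a L\'evy process with characteristics $(0,\nu,-\int_{\|x\|>1}x\,\nu(dx))$.

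Fix a continuous $\varphi:\RB^d\to\RB$ with $\varphi(sx)=s\varphi(x)$ for $s>0$, and define
\[
    T_n^\star(\theta;\varphi)=\frac{\sqrt n\,\varphi(\bar\theta_n-\theta)}{\sqrt{\Tr(\Sigma_n)}},
    \qquad
    Z^\star(\varphi)=\frac{|\varphi(-H^{-1}L_1)|}{\sqrt{\Tr(W)}}.
\]
Here and below, a ratio whose denominator vanishes is set to zero.
\begin{thm}[Joint limit]
\label{thm: joint}
    Let Assumptions~\ref{asmp: tail}--\ref{asmp: taylor} hold, and let $c>0$ and $\rho\in(q^{-1},1)$. Then
    \[
        \left(n^{1-\frac1\alpha}b_1(n)(\bar\theta_n-\theta^*),\ n^{1-\frac2\alpha}b_1(n)^2\,\Sigma_n\right)\tod\left(-H^{-1}L_1,\ W\right).
    \]
    The pair $(L_1,W)$ is infinitely divisible, $\Tr(W)>0$ almost surely, and $|T_n^\star(\theta^*;\varphi)|\tod Z^\star(\varphi)$.
\end{thm}
The proof is in Section~\ref{apd: joint}. The first coordinate alone is the stable limit for the Polyak--Ruppert average, which therefore needs no separate treatment.

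\subsection{Subsampling calibration}
Run $B_n$ mutually independent copies of \eqref{eq: sgd}, each for $t_n$ steps from $\theta_0$, and let $\bar\theta^{(j)}_{t_n}$ and $\Sigma^{(j)}_{t_n}$ be the summaries of the $j$th copy. The copies may depend on the main run in any way; for instance, they may reuse disjoint blocks of its data. Put
\[
    T_n^{(j)}=\frac{\sqrt{t_n}\,\big|\varphi(\bar\theta_{t_n}^{(j)}-\bar\theta_n)\big|}{\sqrt{\Tr(\Sigma_{t_n}^{(j)})}},
    \qquad
    \widehat F_n(x)=\frac1{B_n}\sum_{j=1}^{B_n}\one\big(T_n^{(j)}\le x\big).
\]
Write $F$ for the distribution function of $Z^\star(\varphi)$. For $\delta\in(0,1)$, let $z=\inf\{x:F(x)\ge1-\delta\}$, and define $\widehat z_n$ from $\widehat F_n$ in the same way. The confidence region is
\[
    \widehat{\mathcal R}_n=\big\{\theta\in\RB^d:|T_n^\star(\theta;\varphi)|\le\widehat z_n\big\}.
\]
\begin{thm}[Coverage]
\label{thm: sub}
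    In the setting of Theorem~\ref{thm: joint}, let $t_n\to\infty$, $t_n/n\to0$ and $B_n\to\infty$. Then $\widehat F_n(x)\toprob F(x)$ at every continuity point $x$ of $F$. If $F$ is continuous and strictly increasing at $z$, then $\PB(\theta^*\in\widehat{\mathcal R}_n)\to1-\delta$.
\end{thm}
The proof is in Section~\ref{apd: sub}. \citet{bgy2026} take $B_n=\lfloor n/t_n\rfloor$, so their condition $B_n/n\to0$ amounts to $t_n\to\infty$. They also ask that $|\varphi|$ be even and subadditive, which is not needed here.
\begin{rem}[Finite variance]
    Replace Assumption~\ref{asmp: tail} by $0<\EB\|X_1\|^2<\infty$, and set $\alpha=2$, $b_1=1$, $W=\EB[X_1X_1^\top]$ and $L_1\sim N(0,W)$. The convergence in Lemma~\ref{lem: gclt} then follows from the central limit theorem and the law of large numbers. Theorems~\ref{thm: reduction}--\ref{thm: sub} remain true with the same proofs.
\end{rem}
\begin{rem}[Random initialization]
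    The limits do not depend on $\theta_0$. By conditioning, Theorems~\ref{thm: joint} and \ref{thm: sub} extend to any random starting point that is shared by the runs and independent of the samples.
\end{rem}

\subsection{Discussion of the two proofs}
The proof of the joint limit in \citet{bgy2026} imports five results. Table~\ref{table: compare} shows what becomes of each. None of them is assumed here. Beyond basic probability and weak convergence, we quote only two textbook properties of regularly varying functions, stated in Lemma~\ref{lem: rv}.

\begin{table}[ht]
\centering
\caption{Results imported by \citet{bgy2026}, numbered as they cite them.}
\label{table: compare}
\smallskip
\small
\begin{tabular}{@{}p{0.55\textwidth}p{0.39\textwidth}@{}}
\toprule
Imported result & In this paper\\
\midrule
Boundedness of the matrix weights \citep[Lemma~1]{polyak1992} & Not needed\\
\addlinespace
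Rate at which the weights approach $H^{-1}$ \citep[Lemma~17]{wang2021} & Not needed\\
\addlinespace
Moment bound under $p$-positive definiteness \citep[Corollary~4]{wang2021} & One scalar recursion, from Lemma~\ref{lem: power}\\
\addlinespace
Martingale moment inequality \citep[Lemma~7]{wang2021} & Immediate from the same lemma\\
\addlinespace
Joint limit for i.i.d. vectors \citep[Lemma~5]{meerschaert1999} & Proved in Section~\ref{apd: gclt}\\
\bottomrule
\end{tabular}
\end{table}

The error analysis is also shorter. The Taylor remainder is bounded by a multiple of $Q_n=\sum_{k\le n}\EB\|e_{k-1}\|^q$, so this series has to be estimated in any case. Once that is done, the martingale error and $(\sum_{k\le n}\|Y_k\|^2)^{1/2}$ cost nothing more, because their $q$th moments are also bounded by multiples of $Q_n$. The Cauchy--Schwarz inequality then disposes of the cross term in $\Sigma_n$. A single auxiliary exponent $p$ serves throughout.

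\section{Conclusion}
\label{sec: conc}
The joint limit of averaged SGD and its normalizer follows from one inequality for the Euclidean norm, one summation by parts and the classical limit for i.i.d. vectors. The algorithm is analyzed through a moment of the noise alone, which is why the finite- and infinite-variance cases share a proof. We leave two questions open.

\paragraph*{Rates for the coverage error.}
Theorem~\ref{thm: reduction} gives a polynomial rate for the passage from SGD to an i.i.d. sample. A rate for the coverage would also require a rate in Lemma~\ref{lem: gclt}, and hence more information about the tails than Assumption~\ref{asmp: tail} provides.

\paragraph*{Regularity of the limit law.}
Like the original result, Theorem~\ref{thm: sub} assumes that $F$ is continuous and strictly increasing at the target quantile. It would be useful to characterize the pairs $(\nu,\varphi)$ for which this holds.

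\clearpage
\appendix
\section*{Supplementary Material}
\renewcommand{\thelem}{S\arabic{lem}}
\numberwithin{equation}{section}

\section{Generalized central limit theorem}
\label{apd: gclt}
The result of this section is classical \citep{logan1973,meerschaert1999} and does not involve SGD. We prove it to keep the paper self-contained.
\begin{lem}
\label{lem: gclt}
    Under Assumption~\ref{asmp: tail}, formula \eqref{eq: cf} defines an infinitely divisible law, $\Tr(W)>0$ almost surely, and
    \[
        \Big(\frac1{a_n}\sum_{k=1}^nX_k,\ \frac1{a_n^2}\sum_{k=1}^nX_kX_k^\top\Big)\tod(L_1,W).
    \]
\end{lem}
\begin{proof}
    Write $f=f_{u,A}$. Since $\EB X_1=0$, the characteristic function of the left side at $(u,A)$ is $(1+n^{-1}\int f\,d\nu_n)^n$. The function $f$ is continuous, and $|f(x)|\le C\min\{\|x\|^2,\|x\|\}$ with $C$ locally bounded in $(u,A)$. This majorant is $\nu$-integrable, by homogeneity and because $1<\alpha<2$. For $\varepsilon\in(0,1)$, Lemma~\ref{lem: rv}(a) and the limit $nG(sa_n)\to s^{-\alpha}$ give
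    \[
        \limsup_{n\to\infty}\Big(\int_{\|x\|\le\varepsilon}\|x\|^2\,d\nu_n+\int_{\|x\|>1/\varepsilon}\|x\|\,d\nu_n\Big)\le C(\varepsilon^{2-\alpha}+\varepsilon^{\alpha-1}),
    \]
    with $C$ independent of $\varepsilon$. Let $\chi:\RB^d\setminus\{0\}\to[0,1]$ be continuous, compactly supported and equal to $1$ on $\{\varepsilon\le\|x\|\le1/\varepsilon\}$. Vague convergence applies to $\chi f$, and the display controls $(1-\chi)f$. Letting $\varepsilon\downarrow0$ shows that $\int f\,d\nu_n\to\int f\,d\nu$.

    The characteristic functions therefore converge to $\exp\int f\,d\nu$, which is continuous in $(u,A)$ by dominated convergence. L\'evy's continuity theorem gives the existence of $(L_1,W)$ and the stated limit. With $\lfloor n/m\rfloor$ summands in place of $n$, the same argument shows that $\exp(m^{-1}\int f\,d\nu)$ is a characteristic function for every integer $m\ge1$, so the law is infinitely divisible. Finally, by the portmanteau theorem,
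    \[
        \PB\big(\Tr(W)<\varepsilon^2\big)\le\liminf_{n\to\infty}\PB\Big(\sum_{k=1}^n\|X_k\|^2<\varepsilon^2a_n^2\Big)\le\lim_{n\to\infty}\big(1-G(\varepsilon a_n)\big)^n=\exp(-\varepsilon^{-\alpha}),
    \]
    and the right side tends to zero as $\varepsilon\downarrow0$.
\end{proof}

\section{Proofs for Sections~\ref{sec: setup} and~\ref{sec: inference}}

\subsection{Proof of Theorem~\ref{thm: reduction}}
\label{apd: reduction}
We use twice the inequality of Lemma~\ref{lem: power}: for $s\in(1,2]$ and $x,y\in\RB^d$,
\begin{equation}
\label{eq: power}
    \|x+y\|^s\le\|x\|^s+s\|x\|^{s-2}x^\top y+6\|y\|^s.
\end{equation}
Put $\beta=\rho(1-1/p)$. Then $\gamma=\max\{\rho-\beta,\,1-q\beta\}$. Both entries are positive, since $\beta<\rho$ and $q\beta\le\rho(p-1)<1$.

\medskip\noindent\emph{Step 1: the size of the iterates.}
Assumption~\ref{asmp: lip} and $\EB\|X_1\|^p<\infty$ give $\EB[\|g_k\|^p\mid\FM_{k-1}]\lesssim1+\|e_{k-1}\|^p$. In particular, every $e_k$ has a finite $p$th moment. Apply \eqref{eq: power} with $s=p$, $x=e_{k-1}$ and $y=-\eta_kg_k$. Since $\EB[g_k\mid\FM_{k-1}]=\nabla\ell(\theta_{k-1})$, Assumption~\ref{asmp: drift} yields
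\[
    \EB\|e_k\|^p\le(1-p\mu\eta_k+C\eta_k^p)\,\EB\|e_{k-1}\|^p+C\eta_k^p.
\]
This is a recursion of the type studied by \citet{chung1954}. Set $v_k=\eta_k^{1-p}\,\EB\|e_k\|^p$. We have $(\eta_{k-1}/\eta_k)^{p-1}=1+O(1/k)$, and both $1/k$ and $\eta_k^p$ are $o(\eta_k)$. As $p>1$, it follows that for all large $k$,
\[
    v_k\le(1-\mu\eta_k)v_{k-1}+C\eta_k\le\max\{v_{k-1},\,C/\mu\}.
\]
Thus $(v_k)$ is bounded, which means that
\begin{equation}
\label{eq: moment}
    (\EB\|e_k\|^p)^{1/p}\lesssim(k+1)^{-\beta},\qquad k\ge0.
\end{equation}

\medskip\noindent\emph{Step 2: the sum of the gradients.}
Let $w_k=1/\eta_k$ and $w_0=0$, so that $0\le w_k-w_{k-1}\lesssim k^{\rho-1}$. By \eqref{eq: sgd} and summation by parts,
\[
    \sum_{k=1}^ng_k=\sum_{k=1}^nw_k(e_{k-1}-e_k)=\sum_{k=1}^n(w_k-w_{k-1})e_{k-1}-w_ne_n.
\]
Together with \eqref{eq: moment}, this gives
\begin{equation}
\label{eq: gradsum}
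    \EB\Big\|\sum_{k=1}^ng_k\Big\|\lesssim\sum_{k=1}^nk^{\rho-1-\beta}+n^{\rho-\beta}\lesssim n^{\rho-\beta}\le n^\gamma.
\end{equation}

\medskip\noindent\emph{Step 3: one series bounds the rest.}
Since $q\le p$, \eqref{eq: moment} also gives
\[
    Q_n:=\sum_{k=1}^n\EB\|e_{k-1}\|^q\lesssim n^{1-q\beta}\le n^\gamma,
\]
and hence $Q_n^{1/q}\lesssim n^\gamma$ as well. By Assumption~\ref{asmp: lip}, $\sum_{k\le n}\EB\|Y_k\|^q\lesssim Q_n$. As $q\le2$, we obtain
\[
    \EB\Big(\sum_{k=1}^n\|Y_k\|^2\Big)^{1/2}\le\EB\Big(\sum_{k=1}^n\|Y_k\|^q\Big)^{1/q}\lesssim Q_n^{1/q},
\]
which is the second claim of the theorem.

For the first claim, put $r_k=\nabla\ell(\theta_{k-1})-He_{k-1}$ and $D_k=Y_k-\nabla\ell(\theta_{k-1})$. Summing $g_k=X_k+He_{k-1}+r_k+D_k$ over $k$ gives
\begin{equation}
\label{eq: identity}
    nH(\bar\theta_n-\theta^*)+\sum_{k=1}^nX_k=H(e_n-e_0)+\sum_{k=1}^ng_k-\sum_{k=1}^nr_k-\sum_{k=1}^nD_k.
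\end{equation}
The first three terms on the right have expected norms $O(1)$, $O(n^\gamma)$ and at most $KQ_n$, by \eqref{eq: moment}, \eqref{eq: gradsum} and Assumption~\ref{asmp: taylor}. For the last term, note that $D_k=Y_k-\EB[Y_k\mid\FM_{k-1}]$. Apply \eqref{eq: power} with $s=q$, $x=\sum_{i<k}D_i$ and $y=D_k$. The middle term is integrable by H\"older's inequality and has mean zero. Summing over $k$ gives a bound of the type due to \citet{vonbahr1965}:
\[
    \EB\Big\|\sum_{k=1}^nD_k\Big\|^q\le6\sum_{k=1}^n\EB\|D_k\|^q\le6\cdot2^q\sum_{k=1}^n\EB\|Y_k\|^q\lesssim Q_n.
\]
So the last term of \eqref{eq: identity} has expected norm $O(Q_n^{1/q})$, and all four are $O(n^\gamma)$.\qed

\subsection{Proof of Theorem~\ref{thm: joint}}
\label{apd: joint}
Because $1/q<\rho<1$, both $\rho/\alpha$ and $1-\rho q(1-1/\alpha)$ are smaller than $1/\alpha$. Choose $p\in[q,\alpha)$ so close to $\alpha$ that $\gamma<1/\alpha$. Then $n^\gamma=o(a_n)$ by Lemma~\ref{lem: rv}(b). Theorem~\ref{thm: reduction} and Markov's inequality give
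\[
    \frac n{a_n}(\bar\theta_n-\theta^*)=-H^{-1}\frac1{a_n}\sum_{k=1}^nX_k+o_p(1),
    \qquad
    R_n:=\Big(\sum_{k=1}^n\|Y_k\|^2\Big)^{1/2}=o_p(a_n).
\]
Lemma~\ref{lem: gclt} implies $\sum_{k\le n}\|X_k\|^2=O_p(a_n^2)$. Expanding $g_k=X_k+Y_k$ and using the Cauchy--Schwarz inequality, we find
\[
    \Big\|n\Sigma_n-\sum_{k=1}^nX_kX_k^\top\Big\|\le2R_n\Big(\sum_{k=1}^n\|X_k\|^2\Big)^{1/2}+R_n^2=o_p(a_n^2).
\]
Now Lemma~\ref{lem: gclt} and Slutsky's theorem give \eqref{eq: joint}, which is the asserted limit because $a_n=n^{1/\alpha}/b_1(n)$. The same lemma gives the properties of $(L_1,W)$.

Let $\Psi(u,V)=|\varphi(u)|/\sqrt{\Tr(V)}$ for positive semidefinite $V$. By homogeneity, $|T_n^\star(\theta^*;\varphi)|$ is the value of $\Psi$ at the left side of \eqref{eq: joint}. The map $\Psi$ is continuous where $\Tr(V)>0$, so the continuous mapping theorem completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm: sub}}
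\label{apd: sub}
Let $h_n=n/a_n$, and set
\[
    U_n^{(j)}=h_{t_n}(\bar\theta_{t_n}^{(j)}-\theta^*),\qquad
    V_n^{(j)}=t_na_{t_n}^{-2}\,\Sigma_{t_n}^{(j)},\qquad
    \Delta_n=h_{t_n}(\bar\theta_n-\theta^*).
\]
Theorem~\ref{thm: joint} and Lemma~\ref{lem: rv}(b) give $\Delta_n=O_p(h_{t_n}/h_n)=o_p(1)$. We compare $T_n^{(j)}=\Psi(U_n^{(j)}-\Delta_n,V_n^{(j)})$ with $\widetilde T_n^{(j)}:=\Psi(U_n^{(j)},V_n^{(j)})$. Let $\widetilde F_n$ be the empirical distribution function of the latter variables, and let $x$ be a continuity point of $F$.

The $\widetilde T_n^{(j)}$ are i.i.d. copies of $|T_{t_n}^\star(\theta^*;\varphi)|$. So $\widetilde F_n(x)$ has mean tending to $F(x)$ and variance at most $1/B_n$, and $\widetilde F_n(x)\toprob F(x)$.

Let $\pi_n^{(j)}$ be the probability that exactly one of $T_n^{(j)}$ and $\widetilde T_n^{(j)}$ is at most $x$, and let $j_n$ maximize it over $j\le B_n$. By Slutsky's theorem and the continuous mapping theorem,
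\[
    \big(T_n^{(j_n)},\widetilde T_n^{(j_n)}\big)\tod\big(Z^\star(\varphi),Z^\star(\varphi)\big).
\]
The portmanteau theorem, applied to the closed set $\{(y,y'):\min(y,y')\le x\le\max(y,y')\}$, gives $\limsup_n\pi_n^{(j_n)}\le\PB(Z^\star(\varphi)=x)=0$. Since $\EB|\widehat F_n(x)-\widetilde F_n(x)|\le\pi_n^{(j_n)}$, we conclude that $\widehat F_n(x)\toprob F(x)$.

Suppose now that $F$ is continuous and strictly increasing at $z$. There are continuity points $x_-<z<x_+$ of $F$ arbitrarily close to $z$, and they satisfy $F(x_-)<1-\delta<F(x_+)$. Hence $\PB(x_-\le\widehat z_n\le x_+)\to1$, so $\widehat z_n\toprob z$. It follows that $|T_n^\star(\theta^*;\varphi)|-\widehat z_n\tod Z^\star(\varphi)-z$. This limit has no atom at zero, and therefore $\PB(\theta^*\in\widehat{\mathcal R}_n)\to F(z)=1-\delta$.\qed

\section{Auxiliary lemmas}
The first lemma is known with the better constant $2^{2-s}$ in place of $6$ \citep{rodomanov2020,fatkhullin2025}. The value of the constant plays no role here.
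\begin{lem}
\label{lem: power}
    Inequality \eqref{eq: power} holds for all $s\in(1,2]$ and $x,y\in\RB^d$, with the middle term read as zero when $x=0$.
\end{lem}
\begin{proof}
    If $\|y\|\ge\|x\|$, the left side is at most $4\|y\|^s$ and the middle term is at least $-2\|y\|^s$. If $\|y\|<\|x\|$, concavity of $t\mapsto t^{s/2}$ gives
    \[
        \|x+y\|^s\le\|x\|^s+\tfrac s2\|x\|^{s-2}\big(2x^\top y+\|y\|^2\big),
    \]
    and $\|x\|^{s-2}\|y\|^2\le\|y\|^s$.
\end{proof}

\begin{lem}[Karamata's theorem and Potter's bound]
\label{lem: rv}
    \leavevmode
    \begin{enumerate}[(a)]
        \item If $G(r)=\PB(\|X\|>r)$ is regularly varying with index $-\alpha\in(-2,-1)$, then as $r\to\infty$,
        \begin{align*}
            \EB\big[\|X\|^2\one(\|X\|\le r)\big]&\le2\int_0^rtG(t)\,dt\sim\frac{2}{2-\alpha}\,r^2G(r),\\
            \EB\big[\|X\|\one(\|X\|>r)\big]&=rG(r)+\int_r^\infty G(t)\,dt\sim\frac{\alpha}{\alpha-1}\,rG(r).
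        \end{align*}
        \item If $h$ is regularly varying with index $\kappa>0$, there is $t_0$ such that $h(t)/h(n)\le2(t/n)^{\kappa/2}$ whenever $n\ge t\ge t_0$. In particular, $h(n)\to\infty$.
    \end{enumerate}
\end{lem}
The asymptotic relations in (a) and the bound in (b) are cases of Theorems~1.5.11 and~1.5.6 of \citet{bingham1987}, respectively.

\end{document}
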